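\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vtheta}{\bm{\theta}}
\newcommand{\htheta}{\widehat{\bm{\theta}}}
\newcommand{\mW}{\bm{W}}
\newcommand{\mQ}{\bm{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\HSVM}{HSVM}

\title{Norm Growth and Invariance: A Short Proof that\\
Hopfield Networks Efficiently Learn Orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

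\begin{document}
\maketitle

\begin{abstract}
A minimum-norm learner can pick up a symmetry from a small part of a symmetric dataset. Murray, Chan, Karhadkar and Hillar made this precise for Hopfield networks: the hard-margin support vector machine (HSVM) fitted to random points of a permutation orbit concentrates exponentially around the HSVM fitted to the whole orbit. Their proof builds an invariant dual certificate and applies Pinelis's inequality for random vectors. We give a self-contained proof, about a page long, that needs neither. One application of Jensen's inequality shows that a parameter of too small a norm has too small a margin at a random orbit point, on average. Each new sample therefore pushes the norm up, and Markov's inequality turns this into an exponential tail bound. We obtain the full theorem, with the constant $32$ in the exponent improved to $8$. The same argument recovers uniform orbit memorization and the $O(v^4\log(2/\delta))$ sample bound for cliques.
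\end{abstract}

\section{Introduction}

Here we revisit the way in which Hopfield networks~\citep{hopfield} acquire invariance from data. Such a network stores binary patterns as local minima of a quadratic energy, and storing a pattern imposes linear inequalities on the parameters. The solution of least norm is a hard-margin support vector machine (HSVM). It is also the direction selected by gradient descent on the energy flow loss~\citep{soudry,murray}. Motivated by a conjecture of \citet{hillar} on learning cliques, \citet{murray} studied the HSVM $\htheta_N$ of $N$ independent uniform samples from a permutation orbit. Their main theorem compares it with the HSVM $\vtheta^*$ of the entire orbit: if $R$ is the largest norm of a constraint vector, then
\begin{equation}\label{eq:original}
  \P\bigl(\|\htheta_N-\vtheta^*\|>t\bigr)
  \le 2\exp\left(-\frac{Nt^2}{32\|\vtheta^*\|^4R^2}\right)
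  \qquad\text{for all }t>0.
\end{equation}

Neither the size of the orbit nor the number of parameters appears in~\eqref{eq:original}. The question of this paper is how little is needed to explain that. Our findings are the following.

\begin{enumerate}
\item \textbf{An elementary proof of HSVM concentration.} We prove~\eqref{eq:original} under the original hypotheses, with $8$ in place of $32$ (Theorem~\ref{thm:main}). The proof has no Lagrange multipliers and no sums of random vectors. It quotes nothing beyond the inequalities of Cauchy--Schwarz, Jensen and Markov.

\item \textbf{A single use of symmetry.} The group is needed only to show that every parameter $\vtheta$ has mean margin at most $\|\vtheta\|/\|\vtheta^*\|$ over the orbit (Lemma~\ref{lem:mean}).

\item \textbf{The same consequences.} Memorization of the whole orbit follows as before (Corollary~\ref{cor:orbit}). The sharper clique rates of \citet{murray}, which they derive from the structure of their certificate, also follow without it (Corollary~\ref{cor:clique}).
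\end{enumerate}

The difficulty in~\eqref{eq:original} is that the optimizer depends on the sample in a complicated way. Its norm is much easier to follow, since it can only increase when a sample is added. We reveal the samples one at a time and track this one number.

\subsection{Related work}

\textbf{The certificate proof.} The only earlier proof of~\eqref{eq:original} that we know is that of \citet[Section~4.4 and Appendix~B]{murray}. It first shows that $\vtheta^*$ is invariant. It then takes Karush--Kuhn--Tucker multipliers for the full-orbit problem, transports the group action to them, and averages to obtain a certificate whose mass is spread evenly over the orbit. Complementary slackness bounds $\|\htheta_N-\vtheta^*\|$ by the error of an empirical average built from this certificate, and the vector martingale inequality of \citet{pinelis} controls that error. Our proof uses none of these steps.

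\textbf{Norm growth under added constraints.} Measuring progress by the norm of the current solution is an established technique. \citet{lilong} use it to bound the mistakes of online maximum-margin algorithms. Greedy coreset constructions add a badly violated constraint and solve again~\citep{badoiu,harpeled}. Closest to our one-step estimate is \citet[Theorem~4.8]{pang}, who derives a deterministic recurrence $\Delta_{i+1}\le\Delta_i-c\Delta_i^2$ for the objective gap in Haugazeau's algorithm, with $c$ depending on a regularity constant of the constraints. Rates for randomly chosen constraints similarly involve a Hoffman constant~\citep{leventhal}. What we add is that, on an orbit, a uniformly random point gives such a recurrence in expectation, with no greedy search and no condition number.

\textbf{Group averaging and partial augmentation.} Averaging a linear separator over a group goes back at least to the group invariance theorem of \citet{minsky}, and combining such averages with Jensen's inequality is standard in the theory of data augmentation~\citep{chen}. Lemma~\ref{lem:mean} applies this device to a parameter that need not be feasible. \citet{tahmasebi} analyze augmentation by a random subset of a group using Fourier analysis. Their main results concern estimators that are linear in the data, which the HSVM is not.

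\textbf{Drift analysis.} To get a tail bound we rescale a process so that its mean contracts, iterate, and apply Markov's inequality. This is the multiplicative drift argument of \citet{doerr}; see \citet{lengler} for a survey that includes rescaling. We write out the few lines required.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation:} We write $\vx^{(j)}$ for the vector $\vx\in\{0,1\}^n$ with bit $j$ flipped, and $U(A)$ for the uniform distribution on a finite set $A$. The parameter space $\Theta$ consists of pairs $\vtheta=(\mW,\vb)$, where $\mW\in\R^{n\times n}$ is symmetric with zero diagonal and $\vb\in\R^n$. It is a Euclidean space with $\|\vtheta\|^2=\|\mW\|_F^2+\|\vb\|^2$. \citet{murray} state their theorem for a vector $\bm{\omega}$ listing the coordinates of $\vtheta$ in an orthonormal basis, so their norms and inner products equal ours.

\paragraph{Associative memory:} The energy $E(\vx;\vtheta)=\frac12\vx^T\mW\vx+\vb^T\vx$ is linear in $\vtheta$. We may therefore define \emph{constraint vectors} $\vu_j(\vx)\in\Theta$ and the \emph{margin} $\gamma$ by
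\[
  \langle\vu_j(\vx),\vtheta\rangle=E(\vx^{(j)};\vtheta)-E(\vx;\vtheta),
  \qquad
  \gamma(\vx;\vtheta)=\min_{j\in[n]}\langle\vu_j(\vx),\vtheta\rangle .
\]

\paragraph{Training and memorization:} A set $\cS\subseteq\{0,1\}^n$ is \emph{strictly memorizable} if some parameter has positive margin at all of its points. In that case the closed convex set
\[
  \cF(\cS)=\{\vtheta\in\Theta:\gamma(\vx;\vtheta)\ge1\text{ for all }\vx\in\cS\}
\]
is nonempty, and $\HSVM(\cS)$ is its unique point of least norm. As for any closed convex set,
\begin{equation}\label{eq:pythagoras}
  \|\vtheta'-\vtheta\|^2\le\|\vtheta'\|^2-\|\vtheta\|^2
  \qquad\text{if }\vtheta=\HSVM(\cS)\text{ and }\vtheta'\in\cF(\cS).
\end{equation}

\paragraph{Permutations:} For a permutation matrix $\mQ$, put $\mQ\vtheta=(\mQ^T\mW\mQ,\mQ^T\vb)$. Then
\begin{equation}\label{eq:symmetry}
  \|\mQ\vtheta\|=\|\vtheta\|,
  \qquad
  \gamma(\vx;\mQ\vtheta)=\gamma(\mQ\vx;\vtheta).
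\end{equation}
Both~\eqref{eq:pythagoras} and~\eqref{eq:symmetry} are checked in Appendix~\ref{app:background}.

\section{Norm growth and orbit memorization}\label{sec:results}

Fix a group $\Gamma_n$ of $n\times n$ permutation matrices and a strictly memorizable orbit $\cO=\{\mQ\vx_0:\mQ\in\Gamma_n\}\subseteq\{0,1\}^n$. Set
\[
  \vtheta^*=\HSVM(\cO),\qquad B=\|\vtheta^*\|,\qquad
  R=\max_{\vx\in\cO,\,j\in[n]}\|\vu_j(\vx)\| .
\]
Feasibility of $\vtheta^*$ forces $B,R>0$. For $\vx\in\cO$, the margin $\gamma(\vx;\cdot)$ is a minimum of linear functions of norm at most $R$. It is therefore concave, positively homogeneous and $R$-Lipschitz. All proofs for this section are in Appendix~\ref{app:proofs}.

\subsection{Mean margin over an orbit}

By the definition of $B$, the \emph{smallest} margin of a parameter $\vtheta$ on $\cO$ is at most $\|\vtheta\|/B$. This holds for any strictly memorizable dataset, but a random sample might never find the offending point. On an orbit, the same bound holds for the \emph{mean} margin.

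\begin{restatable}{lemma}{MeanMargin}\label{lem:mean}
Every $\vtheta\in\Theta$ satisfies $\E_{\vx\sim U(\cO)}[\gamma(\vx;\vtheta)]\le\|\vtheta\|/B$.
\end{restatable}

\subsection{Finite-sample convergence}

Draw $\vx_1,\vx_2,\ldots$ independently from $U(\cO)$, and let $\htheta_i=\HSVM(\{\vx_1,\ldots,\vx_i\})$, with $\htheta_0=0$. The number we track is the \emph{norm deficit}
\[
  \Delta_i=B^2-\|\htheta_i\|^2,
\]
which bounds $\|\htheta_i-\vtheta^*\|^2$ by~\eqref{eq:pythagoras}. While the deficit is large, Lemma~\ref{lem:mean} says that the next sample has mean margin well below one. The solution must move to accommodate it, and by~\eqref{eq:pythagoras} each move reduces the deficit by at least its squared length. This gives our main result.

\begin{restatable}{theorem}{Main}\label{thm:main}
For every strictly memorizable orbit $\cO$, every $N\ge1$ and every $t>0$,
\[
  \P\bigl(\|\htheta_N-\vtheta^*\|>t\bigr)
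  \le\P\bigl(\Delta_N>t^2\bigr)
  \le2\exp\left(-\frac{Nt^2}{8\|\vtheta^*\|^4R^2}\right).
\]
\end{restatable}

As \citet{murray} observe, such a bound yields approximate invariance and memorization of the whole orbit.

\begin{restatable}{corollary}{Orbit}\label{cor:orbit}
The limit $\vtheta^*$ is fixed by every $\mQ\in\Gamma_n$. If $\delta\in(0,1)$ and $N\ge32B^4R^4\log(2/\delta)$, then with probability at least $1-\delta$ we have $\gamma(\vx;\htheta_N)\ge1/2$ for all $\vx\in\cO$ simultaneously.
\end{restatable}

\subsection{Cliques}

Index the $n=\binom v2$ coordinates by pairs of vertices from $[v]$. Let $\cC_{v,k}$ be the set of edge indicator vectors of graphs made of one $k$-clique and $v-k$ isolated vertices. This is an orbit under vertex relabelling. The proof of Theorem~\ref{thm:main} uses $R$ only as a Lipschitz constant. For cliques, averaging together constraints of the same type reduces that constant from order $v$ to order one, and we recover the rates of \citet{murray}.

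\begin{restatable}{corollary}{Clique}\label{cor:clique}
For each $c\in(0,1)$ there is a constant $C$ such that the following holds for $\cO=\cC_{v,k}$ with $k=cv\ge5$ and all $\epsilon,\delta\in(0,1)$.
\begin{enumerate}
\item If $N\ge Cv^2\epsilon^{-2}\log(2/\delta)$, then $\P(\|\htheta_N-\vtheta^*\|\le\epsilon)\ge1-\delta$.
\item If $N\ge Cv^4\log(2/\delta)$, then $\P(\gamma(\vx;\htheta_N)\ge1/2\text{ for all }\vx\in\cC_{v,k})\ge1-\delta$.
\end{enumerate}
\end{restatable}

\section{Conclusions, Limitations and Future Work}

Concentration of the sample HSVM on an orbit comes from two facts. Group averaging turns a mean margin into a uniform margin without increasing the norm, and a minimum-norm solution grows in norm whenever a new constraint moves it.

Our contribution is the proof. The theorem and its corollaries are due to \citet{murray}, and we improve their general bound only by a constant, which we do not claim is optimal. Like theirs, our result concerns the exact HSVM and gives no guarantee after a prescribed number of gradient steps. The proof of Lemma~\ref{lem:mean} works for any invariant norm, so a natural next step is to treat other minimum-norm learners for which a substitute for~\eqref{eq:pythagoras} is available.

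\appendix

\section{Background}\label{app:background}

\paragraph{Inequality~\eqref{eq:pythagoras}:} The segment from $\vtheta$ to $\vtheta'$ lies in $\cF(\cS)$, so the squared norm has nonnegative derivative along it at $\vtheta$. That is, $2\langle\vtheta,\vtheta'-\vtheta\rangle\ge0$. This quantity equals $\|\vtheta'\|^2-\|\vtheta\|^2-\|\vtheta'-\vtheta\|^2$.

\paragraph{Identities~\eqref{eq:symmetry}:} The action only rearranges the entries of $\mW$ and $\vb$, so it preserves the norm. The second identity holds because $E(\vx;\mQ\vtheta)=E(\mQ\vx;\vtheta)$ for all $\vx$, and $\mQ$ maps the one-bit neighbors of $\vx$ onto those of $\mQ\vx$.

\section{Proofs of results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:mean}}

\MeanMargin*

\begin{proof}
Call the left side $\mu$; we may assume $\mu>0$. Let $\mQ\sim U(\Gamma_n)$ and $\bar{\vtheta}=\E[\mQ\vtheta]$. For each $\vx\in\cO$ the point $\mQ\vx$ is uniform on $\cO$, so concavity and~\eqref{eq:symmetry} give
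\begin{equation}\label{eq:jensen}
  \gamma(\vx;\bar{\vtheta})\ge\E[\gamma(\vx;\mQ\vtheta)]=\E[\gamma(\mQ\vx;\vtheta)]=\mu .
\end{equation}
Thus $\bar{\vtheta}/\mu\in\cF(\cO)$, and so $B\mu\le\|\bar{\vtheta}\|\le\E\|\mQ\vtheta\|=\|\vtheta\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\Main*

\begin{proof}
Both $\vtheta^*$ and $\htheta_{i+1}$ are feasible for the first $i$ samples, so~\eqref{eq:pythagoras} gives
\begin{equation}\label{eq:deficit}
  \|\vtheta^*-\htheta_i\|^2\le\Delta_i,
  \qquad
  \|\htheta_{i+1}-\htheta_i\|^2\le\Delta_i-\Delta_{i+1}.
\end{equation}
This proves the first inequality of the theorem and shows that $\Delta_i$ is nonnegative and nonincreasing.

\emph{One sample.} Write $\E_i$ for expectation given $\vx_1,\ldots,\vx_i$. Since $\gamma(\vx_{i+1};\htheta_{i+1})\ge1$ and the margin is $R$-Lipschitz,
\begin{equation}\label{eq:move}
  R\,\E_i\|\htheta_{i+1}-\htheta_i\|
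  \ \ge\ 1-\E_i[\gamma(\vx_{i+1};\htheta_i)]
  \ \ge\ 1-\frac{\|\htheta_i\|}{B}
  \ \ge\ \frac{\Delta_i}{2B^2}.
\end{equation}
The second step is Lemma~\ref{lem:mean}, which applies because the conditioning fixes $\htheta_i$ and leaves $\vx_{i+1}$ uniform. The third is $1-a\ge(1-a^2)/2$. Squaring, and using Jensen's inequality and~\eqref{eq:deficit}, we get
\begin{equation}\label{eq:drift}
  \E_i[\Delta_i-\Delta_{i+1}]\ge\frac{\Delta_i^2}{4B^4R^2}.
\end{equation}

\emph{Iteration.} Put $\lambda=t^2/(8B^4R^2)$ and $Z_i=\Delta_i/(\Delta_i+t^2)\in[0,1]$. By $\Delta_{i+1}\le\Delta_i$ and~\eqref{eq:drift},
\[
  \E_i[Z_i-Z_{i+1}]
  =\E_i\left[\frac{t^2(\Delta_i-\Delta_{i+1})}{(\Delta_i+t^2)(\Delta_{i+1}+t^2)}\right]
  \ge\frac{t^2\,\E_i[\Delta_i-\Delta_{i+1}]}{(\Delta_i+t^2)^2}
  \ge2\lambda Z_i^2 .
\]
On the event $A_i=\{\Delta_i>t^2\}=\{Z_i>1/2\}$ we therefore have $\E_i[Z_{i+1}]\le(1-\lambda)Z_i\le e^{-\lambda}Z_i$. As $A_{i+1}\subseteq A_i$,
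\[
  \E[Z_{i+1}\one_{A_{i+1}}]\le\E[Z_{i+1}\one_{A_i}]\le e^{-\lambda}\,\E[Z_i\one_{A_i}].
\]
Starting from $Z_0\le1$, we conclude that $\P(A_N)\le2\,\E[Z_N\one_{A_N}]\le2e^{-\lambda N}$.
\end{proof}

\subsection{Invariance and orbit memorization}

\Orbit*

\begin{proof}
By~\eqref{eq:symmetry}, $\mQ\vtheta^*$ lies in $\cF(\cO)$ and has norm $B$, so it equals $\vtheta^*$ by uniqueness. Next take $t=1/(2R)$ in Theorem~\ref{thm:main}. With probability at least $1-\delta$, every $\vx\in\cO$ then satisfies $\gamma(\vx;\htheta_N)\ge\gamma(\vx;\vtheta^*)-Rt\ge1/2$.
\end{proof}

\subsection{Clique specialization}

The three constraint classes and the explicit weights below are taken from \citet{murray}. We verify the properties that we use.

\Clique*

\begin{proof}
For $\vx\in\cC_{v,k}$ and $r\in\{0,1,2\}$, let $J_r(\vx)$ be the set of vertex pairs with exactly $r$ vertices in the clique. Taking the minimum over nonempty classes, define
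\[
  \tilde\gamma(\vx;\vtheta)
  =\min_r\frac{1}{|J_r(\vx)|}\sum_{j\in J_r(\vx)}\langle\vu_j(\vx),\vtheta\rangle
  \ \ge\ \gamma(\vx;\vtheta).
\]

\emph{Lipschitz constants.} Expanding the energy gives $\langle\vu_j(\vx),\vtheta\rangle=(1-2x_j)(\mW\vx+\vb)_j$, and Cauchy--Schwarz gives
\[
  \|\mW\vx+\vb\|\le(\|\vx\|^2+1)^{1/2}\|\vtheta\|\le v\|\vtheta\|.
\]
Hence $R\le v$, and the average over a class $J$ is a linear function of $\vtheta$ of norm at most $v/\sqrt{|J|}$. The classes have sizes $\binom{v-k}2$, $k(v-k)$ and $\binom k2$. Each nonzero size is at least $c_0^2v^2/4$, where $c_0=\min(c,1-c)$. So $\tilde\gamma(\vx;\cdot)$ is concave and $\rho$-Lipschitz, with $\rho=2/c_0$.

\emph{Replacing $R$ by $\rho$.} Let a vertex relabelling permute the coordinates by $\pi$, with matrix $\mQ$. Then $\langle\vu_j(\vx),\mQ\vtheta\rangle=\langle\vu_{\pi(j)}(\mQ\vx),\vtheta\rangle$ and $\pi(J_r(\vx))=J_r(\mQ\vx)$. Thus $\tilde\gamma$ satisfies~\eqref{eq:symmetry}, and hence~\eqref{eq:jensen} with $\mu$ the orbit mean of $\tilde\gamma(\cdot;\vtheta)$. The group average $\bar{\vtheta}$ is invariant, and the relabellings that fix $\vx$ act transitively on each class. Therefore $\langle\vu_j(\vx),\bar{\vtheta}\rangle$ is constant on each class, and $\gamma(\vx;\bar{\vtheta})=\tilde\gamma(\vx;\bar{\vtheta})\ge\mu$. It follows as before that Lemma~\ref{lem:mean} holds for $\tilde\gamma$, with the same $B$. Since also $\tilde\gamma(\vx_{i+1};\htheta_{i+1})\ge1$, inequality~\eqref{eq:move} holds with $\tilde\gamma$ and $\rho$ in place of $\gamma$ and $R$. The rest of that proof gives
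\begin{equation}\label{eq:clique}
  \P\bigl(\|\htheta_N-\vtheta^*\|>t\bigr)\le2\exp\left(-\frac{Nt^2}{8B^4\rho^2}\right).
\end{equation}

\emph{Bounding $B$.} Take $\vb=0$. Give weight $-10/k$ to two vertex pairs that share exactly one vertex, and weight $38/k^2$ to two disjoint pairs. A pair in $J_r(\vx)$ shares exactly one vertex with $r(k-r)$ clique edges and is disjoint from $\binom{k-r}2$ of them. The energy gaps for $r=0,1,2$ are thus
\[
  19\Bigl(1-\frac1k\Bigr),\qquad
  \Bigl(1-\frac1k\Bigr)\Bigl(9-\frac{38}k\Bigr),\qquad
  1+\frac{55}k-\frac{114}{k^2},
\]
each at least one for $k\ge5$. So $\cC_{v,k}$ is strictly memorizable, and
\[
  B^2\le2nv\Bigl(\frac{10}{k}\Bigr)^2+n^2\Bigl(\frac{38}{k^2}\Bigr)^2
  \le\frac{100v}{c^2}+\frac{361}{c^4}.
\]
Consequently $B^4\rho^2$ is at most $v^2$ times a constant depending only on $c$. Taking $t=\epsilon$ in~\eqref{eq:clique} proves the first claim. Taking $t=1/(2v)\le1/(2R)$ and arguing as in Corollary~\ref{cor:orbit} proves the second.
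\end{proof}

\end{document}
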